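# A Short Convergence Proof for Stochastic Weight Averaging in Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

SWALP averages the iterates of SGD with stochastically rounded weights. Yang et al. (2019) proved that on strongly convex objectives its mean squared error falls at rate $O(1/T)$ to a floor quadratic in the quantization gap. We give a one-page proof of this theorem, with smaller constants. The proof follows each perturbation through the noiseless gradient descent map. The total nonlinear error then has a deterministic bound, so the fourth-moment analysis behind the original proof is unnecessary. The theorem for quadratic objectives is a special case of the same argument, and the lower bound for unaveraged SGD has a separate proof of a few lines.

## 1. Introduction

Storing weights on a grid of spacing $\delta$ saves memory, but adds a rounding error to every step of training. For low-precision SGD, this leaves a mean squared error of order $\delta$. Yang et al. (2019) showed that averaging the iterates, an algorithm they call SWALP, lowers the floor to order $\delta^2$ on smooth strongly convex objectives. This is their Theorem 2, the main result of their analysis.

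Their proof linearizes the gradient at the optimum $w^*$. The linearization error is of order $\|w_t-w^*\|^2$, so its mean square involves the fourth moment of the iterates. A separate *noise ball lemma* controls that moment through a nonlinear recursion. The iteration is then split into averaging cycles, a matrix describing one cycle is inverted, and three random terms are estimated.

We linearize along the trajectory instead. A perturbation $u$ changes the position of gradient descent $n$ steps later by a term linear in $u$, plus an error of order $\|u\|^2$. Both decay geometrically in $n$. The linear terms are martingale differences and average out. The errors depend on the size of one step's noise, which is bounded by hypothesis, and not on the distance to $w^*$. We therefore never need to know where the iterates are.

Our contributions are as follows.

- We prove the main theorem of Yang et al. for every cycle length, using Taylor's inequality, orthogonality of martingale differences, and geometric series. The constants $(5808,\,6,\,528)$ become $(8,\,5/2,\,352)$.
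- We obtain their theorem for quadratic objectives from the same lemma.
- We give a short proof of their lower bound for low-precision SGD, with an explicit constant.

## 2. Related Works

**Low-Precision Training and Weight Averaging.** SWALP combines stochastic rounding (Gupta et al., 2015) with stochastic weight averaging (Izmailov et al., 2018). Li et al. (2017) had earlier proved an $O(\delta)$ error floor for rounded SGD. Up to constants, the three theorems below are due to Yang et al. (2019), and we keep their numbering. We know of no later proof of their main theorem.

**Analysis of Averaged SGD.** Linearization at the optimum is the classical method (Polyak and Juditsky, 1992), and it remains in use (Li, Liang and Zhang, 2026). Yang et al. follow its non-asymptotic form, with fourth moments, from Moulines and Bach (2011). Another approach constructs the stationary law of the SGD chain and studies convergence to it (Dieuleveut et al., 2020; Li, Lou, Richter and Wu, 2026). Those works impose co-coercivity or Lipschitz conditions on the random gradients. The present setting has no such assumption, and rounding makes the random update discontinuous.

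**Comparison with Noiseless Dynamics.** The telescoping sum we use is not new. Numerical analysts call it Lady Windermere's fan (Hairer et al., 1993). It is a discrete counterpart of Alekseev's formula, which Thoppe and Borkar (2019) applied to stochastic approximation.

The closest work in method is Allmeier and Gast (2024). They combine this sum with geometric decay of the derivatives of the noiseless iteration to compute the bias under Markovian noise. They compare expectations, on a compact domain and with four derivatives. We apply the sum to each sample path and group its linear terms by lag, a device familiar from time series (Wu, 2005). Our contribution is the observation that this gives the full finite-time mean square bound without any moment estimate for the iterates.

## 3. Methods

### 3.1 Quantization

The quantizer $Q_\delta$ rounds each coordinate at random to one of the two neighbouring points of $\delta\mathbb Z$, with probabilities chosen so that $\mathbb E\,Q_\delta(x)=x$. In each coordinate, the error has magnitude at most $\delta$ and variance at most $\delta^2/4$. Like Yang et al., we assume there is no overflow.

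### 3.2 Algorithm

Low-precision SGD on $\mathbb R^d$ is the iteration
$$w_t=Q_\delta\big(w_{t-1}-\alpha\nabla\tilde f_t(w_{t-1})\big).$$
SWALP runs $S\ge0$ warm-up steps and then $T\ge1$ further steps. With cycle length $c$, it returns
$$\bar w=\frac1K\sum_{k=0}^{K-1}w_{S+kc},\qquad K=\lfloor T/c\rfloor+1\ge T/c. \tag{1}$$
This is Algorithm 1 of Yang et al., with time counted from the start of the warm-up.

Let $\mathcal F_t$ be the history up to time $t$. We assume that the gradient error $\nabla\tilde f_t(w_{t-1})-\nabla f(w_{t-1})$ has mean zero given $\mathcal F_{t-1}$ and mean square at most $\sigma^2$. Define the gradient descent map $\Phi$ and the noise $u_t$ by
$$\Phi(x)=x-\alpha\nabla f(x),\qquad w_t=\Phi(w_{t-1})+u_t .$$
Thus $u_t$ is the rounding error minus $\alpha$ times the gradient error. The rounding error has mean zero given the history and the gradient sample, so
$$\mathbb E[u_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\|u_t\|^2\le s^2:=\alpha^2\sigma^2+\delta^2d/4. \tag{2}$$

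## 4. Convergence Analysis

Norms are Euclidean for vectors and spectral for matrices. Throughout, $f$ has minimizer $w^*$ and satisfies, for some $\mu>0$ and all $x,y\in\mathbb R^d$,
$$\mu I\preceq\nabla^2f(x)\preceq\ell I,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|. \tag{3}$$
Write $\rho=1-\alpha\mu$. Both upper bounds follow from one lemma, which is proved in Appendix B.

**Lemma 1.** *Assume (2), (3), $0<\alpha\ell<1$ and $\mathbb E\|w_0\|^2<\infty$. Let $\mathcal T$ be any fixed set of $K$ nonnegative integers, and let $U=\max_{1\le t\le\max\mathcal T}\|u_t\|$, an empty maximum being $0$. Then*
$$\frac1K\sum_{t\in\mathcal T}w_t-w^*=X+r,$$
*where*
$$\mathbb E\|X\|^2\le\Big(\frac1K\sum_{t\in\mathcal T}\rho^t\Big)^2\,\mathbb E\|w_0-w^*\|^2+\frac{s^2}{\alpha^2\mu^2K},\qquad \|r\|\le\frac{MU^2}{2\alpha\mu^2}.$$

The bound on $r$ holds on every sample path, however far the iterates are from the optimum.

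### 4.1 Quadratic Objectives

When $M=0$, the remainder $r$ vanishes and there is no error floor.

**Theorem 1.** *Let $f(w)=\frac12(w-w^*)^TA(w-w^*)$ with $A\succeq\mu I$, and let $0<\alpha\|A\|<1$. Fix $w_0$, let $T=Kc$, and let $\bar w$ be the average of $w_c,w_{2c},\dots,w_{Kc}$. Then*
$$\mathbb E\|\bar w-w^*\|^2\le\frac{\|w_0-w^*\|^2}{\alpha^2\mu^2T^2}+\frac{c\,(\alpha^2\sigma^2+\delta^2d/4)}{\alpha^2\mu^2T}.$$

These are the averaging times used in the original proof of this theorem. We read its printed condition $\alpha<\frac12\|A\|$ as $\alpha<1/(2\|A\|)$, since the former allows divergence.

### 4.2 Strongly Convex Objectives

We now state the main theorem. Its smoothness parameter is $L=\ell^2$. This is the normalization in the proof of Yang et al., which uses $\|\nabla f(w)-\nabla f(w^*)\|^2\le L\|w-w^*\|^2$.

**Theorem 2.** *Assume (3), and suppose that the gradient errors have norm at most $G$. Let $\alpha=\delta\sqrt d/G$ satisfy $\alpha\mu<1$ and $(1-2\alpha\mu+\alpha^2L)^2\le1-2\alpha\mu$. Put $R^2=44G\delta\sqrt d/\mu$, and assume one of the following warm-up conditions:*

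*(a) $w_0$ is fixed and $S\ge\dfrac{2}{\alpha\mu}\log\dfrac{\|w_0-w^*\|^2}{R^2}$;*

*(b) $\mathbb E\|w_S-w^*\|^2\le R^2$.*

*Then, with $\gamma=\min(\alpha^2\mu^2c^2,1)$, the output (1) satisfies*
$$\mathbb E\|\bar w-w^*\|^2\le\frac{8M^2G^2\delta^2d}{\mu^4}+\frac{5G^2c}{2\mu^2T}+\frac{352\,G\delta\sqrt d\,c^2}{\gamma\mu T^2}. \tag{4}$$

Condition (a) is the warm-up length prescribed by the original noise ball lemma. Condition (b) follows from that lemma's conclusion, $\mathbb E\|w_S-w^*\|^4\le R^4$. Both readings of the original warm-up hypothesis are therefore covered, and the noise ball lemma itself is never used.

The last line of the original proof is (4) with constants $5808$, $6$ and $528$. The original statement prints $G^3$ in place of $G$ in the third term. That version follows from (4) when $G\ge1$. Appendix F shows that it is false for small $G$, so the exponent is a misprint.

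The floor in (4) is of order $\delta^2$. Without averaging, no step size improves on order $\delta$.

**Theorem 3.** *Let $f(x)=x^2/2$ on $\mathbb R$, with gradient samples $w+\sigma g_t$, where $\sigma>0$ and the $g_t$ are independent standard normal variables. For every fixed $w_0$ and every $\alpha>0$, low-precision SGD satisfies*
$$\liminf_{T\to\infty}\mathbb E\,w_T^2\ge\frac{\sigma\delta}{2\sqrt\pi}.$$

## 5. Conclusion

The $\delta^2$ floor of SWALP can be read off from a single perturbation. Noise of size $\delta$ has a nonlinear effect of order $\delta^2$, which persists for about $1/(\alpha\mu)$ steps. With $\alpha$ proportional to $\delta$, these effects add up to a displacement of order $\delta$, and averaging removes everything else. The upper bounds use only that the noise is centred and small, so they extend to other unbiased quantizers with bounded error.

# Appendices

## A. Overview

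Appendix B proves Lemma 1, and Appendices C, D and E prove Theorems 1, 2 and 3. The complete proof of the main theorem consists of B and D. Appendix F justifies our reading of its original statement.

## B. Proof for Lemma 1

**One perturbation.** By (3) and $\alpha\ell<1$, the Jacobian $D\Phi=I-\alpha\nabla^2f$ has norm at most $\rho$ and is $\alpha M$-Lipschitz. Let $J_n$ be the Jacobian of the $n$-fold iterate $\Phi^n$. The chain rule gives $\|J_n\|\le\rho^n$, so $\Phi^n$ is $\rho^n$-Lipschitz.

For $x,u\in\mathbb R^d$, put
$$e_n=\Phi^n(x+u)-\Phi^n(x)-J_n(x)u .$$
Since $J_{n+1}(x)=D\Phi(\Phi^n(x))J_n(x)$, Taylor's inequality for $\Phi$ at $\Phi^n(x)$ reads
$$\big\|e_{n+1}-D\Phi(\Phi^n(x))\,e_n\big\|\le\frac{\alpha M}2\|\Phi^n(x+u)-\Phi^n(x)\|^2\le\frac{\alpha M}2\rho^{2n}\|u\|^2 .$$
As $e_0=0$, it follows that for $n\ge1$,
$$\|e_n\|\le\frac{\alpha M}2\|u\|^2\sum_{j=0}^{n-1}\rho^{n-1-j}\rho^{2j}\le\frac M{2\mu}\rho^{n-1}\|u\|^2. \tag{5}$$

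**All perturbations.** Removing the noise one step at a time gives the telescoping sum
$$w_t-\Phi^t(w_0)=\sum_{n=0}^{t-1}\big[\Phi^n(w_{t-n})-\Phi^{n+1}(w_{t-n-1})\big].$$
The $n$th term is $\Phi^n(x+u)-\Phi^n(x)$ with $x=\Phi(w_{t-n-1})$ and $u=u_{t-n}$. Hence
$$w_t=\Phi^t(w_0)+\sum_{n=0}^{t-1}\xi_{t,n}+r_t,\qquad \xi_{t,n}=J_n\big(\Phi(w_{t-n-1})\big)\,u_{t-n}, \tag{6}$$
and summing (5) over $n\ge1$ gives $\|r_t\|\le MU^2/(2\alpha\mu^2)$ for $t\in\mathcal T$.

**Averaging.** Average (6) over $t\in\mathcal T$, and let $r$ be the average of the $r_t$. Then $r$ obeys the stated bound, and $X=Y+\sum_{n\ge0}N_n$, where
$$Y=\frac1K\sum_{t\in\mathcal T}\big(\Phi^t(w_0)-w^*\big),\qquad N_n=\frac1K\sum_{t\in\mathcal T,\ t>n}\xi_{t,n}.$$
Since $\Phi(w^*)=w^*$, we have $\|Y\|\le\|w_0-w^*\|\cdot\frac1K\sum_{t\in\mathcal T}\rho^t$.

The vector $\xi_{t,n}$ is $\mathcal F_{t-n}$-measurable. By (2), it has mean zero given $\mathcal F_{t-n-1}$ and mean square at most $\rho^{2n}s^2$. For fixed $n$, the terms of $N_n$ are therefore orthogonal in $L^2$, so $\|N_n\|_{L^2}\le\rho^ns/\sqrt K$. The triangle inequality gives
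$$\Big\|\sum_nN_n\Big\|_{L^2}\le\frac{s}{\alpha\mu\sqrt K}.$$
Finally, $Y$ is $\mathcal F_0$-measurable and thus orthogonal to every $N_n$. Adding the two mean squares gives the bound on $X$. $\blacksquare$

## C. Proof for Theorem 1

Apply Lemma 1 with $M=0$, $\ell=\|A\|$ and $\mathcal T=\{c,2c,\dots,Kc\}$. Then $r=0$, $1/K=c/T$, and
$$\frac1K\sum_{k=1}^K\rho^{kc}\le\frac1{Kc}\sum_{j=1}^{Kc}\rho^j\le\frac1{\alpha\mu T}.\qquad\blacksquare$$

## D. Proof for Theorem 2

Since $1-2\alpha\mu\le(1-\alpha\mu)^2$, the step size condition gives $\alpha^2L\le\alpha\mu<1$. Thus $\alpha\ell<1$, and Lemma 1 applies. Taking $\sigma=G$ and using $\delta\sqrt d=\alpha G$, we have
$$s^2=\tfrac54\alpha^2G^2,\qquad U\le\alpha G+\delta\sqrt d=2\alpha G,\qquad \|r\|\le\frac{2MG\delta\sqrt d}{\mu^2}.$$

In case (a), use $\rho^{2S}\le e^{-\alpha\mu S/2}$. In case (b), restart the clock at the end of the warm-up, so that $S=0$. In either case,
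$$\rho^{2S}\,\mathbb E\|w_0-w^*\|^2\le R^2 .$$
Also $\rho^c\le e^{-\alpha\mu c}\le(1+\alpha\mu c)^{-1}$, so
$$\sum_{k\ge0}\rho^{kc}\le1+\frac1{\alpha\mu c}\le\frac2{\sqrt\gamma}.$$
Lemma 1 with $\mathcal T=\{S+kc:0\le k<K\}$ now yields
$$\mathbb E\|\bar w-w^*\|^2\le2\,\mathbb E\|r\|^2+2\,\mathbb E\|X\|^2\le\frac{8M^2G^2\delta^2d}{\mu^4}+\frac{5G^2}{2\mu^2K}+\frac{8R^2}{\gamma K^2}.$$
Substituting $K\ge T/c$ and the value of $R^2$ gives (4). $\blacksquare$

## E. Proof for Theorem 3

Condition on $w_t$. Let $W,W'$ be independent copies of $w_{t+1}$, generated from normal variables $g,g'$. Both lie in $\delta\mathbb Z$, so $(W-W')^2\ge\delta|W-W'|$. Unbiased rounding gives $\mathbb E[W-W'\mid g,g']=\alpha\sigma(g'-g)$. By Jensen's inequality,
$$\operatorname{Var}W=\frac12\mathbb E(W-W')^2\ge\frac\delta2\,\mathbb E|W-W'|\ge\frac{\alpha\sigma\delta}2\,\mathbb E|g-g'|=\frac{\alpha\sigma\delta}{\sqrt\pi}.$$
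The conditional mean of $W$ is $(1-\alpha)w_t$. Removing the conditioning, we get $\mathbb E\,w_{t+1}^2\ge(1-\alpha)^2\,\mathbb E\,w_t^2+\alpha\sigma\delta/\sqrt\pi$, and hence
$$\mathbb E\,w_T^2\ge\frac{\alpha\sigma\delta}{\sqrt\pi}\sum_{j=0}^{T-1}(1-\alpha)^{2j}.$$
For $\alpha<2$, the right side tends to $\sigma\delta/((2-\alpha)\sqrt\pi)\ge\sigma\delta/(2\sqrt\pi)$. For $\alpha\ge2$, it tends to infinity. $\blacksquare$

## F. Details on the Original Statement of Theorem 2

**The exponent of $G$.** The following example violates the printed bound, whose third term is $528\sqrt d\,\delta G^3c^2/(\gamma\mu T^2)$. Take
$$d=\delta=c=1,\qquad G=1/10,\qquad \mu=G/44,\qquad f(w)=\mu w^2/2,\qquad w_0=44,$$
with gradient errors $\pm G$ of independent fair signs. Then $\alpha\mu=1/44$ and $L=\mu^2$, so the step size condition holds. Since $R=44$, condition (a) allows $S=0$. By induction $|w_t|\le44$ surely, so the fourth-moment bound $R^4$ also holds for every iterate.

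For $T=43$ we have $K=44$ and $\mathbb E\,w_t=44\rho^t$. Therefore
$$\mathbb E\,\bar w^2\ge(\mathbb E\,\bar w)^2=44^2(1-\rho^{44})^2\ge44^2(1-e^{-1})^2>770 .$$
The printed bound equals $6\cdot44^2/43+528\cdot44^3G^2/43^2<514$.

**A longer warm-up.** If a warm-up satisfying (a) is prolonged by at least $2/(\alpha\mu)$ steps, the printed bound holds for every $G$, even without its third term. In that case
$$\rho^{2S}\|w_0-w^*\|^2\le e^{-4}R^2\le\frac{\alpha G^2}\mu,\qquad \Big(\frac1K\sum_{k<K}\rho^{kc}\Big)^2\le\frac1K\sum_{k<K}\rho^{kc}\le\frac1{\alpha\mu K}.$$
Using these estimates in Appendix D gives
$$\mathbb E\|\bar w-w^*\|^2\le\frac{8M^2G^2\delta^2d}{\mu^4}+\frac{9G^2c}{2\mu^2T}.$$

**The meaning of $L$.** The theorem would be false with $L=\ell$ in place of $L=\ell^2$. A quadratic with Hessian $\operatorname{diag}(100,3000)$ and $\alpha=10^{-3}$ would then satisfy the step size condition, since $0.803^2\le0.8$. But $I-\alpha\nabla^2f$ has eigenvalue $-2$, so from a generic starting point the mean of $\bar w$ diverges.
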